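# An Anchored Double Residual Compression Algorithm for Distributed Learning at the Uncompressed Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing the messages between workers and a master makes each round of distributed learning cheaper but increases the number of rounds. For strongly convex problems with condition number $\kappa=L/\mu$ and compression variance $\omega$ in both directions, the best published methods for general compressors need order $(1+\omega)\sqrt\kappa$ rounds to halve the error. We propose ADORE, an Anchored DOuble REsidual compression algorithm, whose linear rate holds under the assumptions of the DORE algorithm of Liu et al. In this rate, model compression is charged at the curvature $\ell$ seen by the compression noise instead of at $L$. For the usual compressors, $\ell$ is the coordinate-wise smoothness constant, which can be $d$ times smaller than $L$ in dimension $d$. With many workers, or with a separable regularizer and a shared sparsifier, $O(\sqrt\kappa+\omega\sqrt{\ell/\mu})$ rounds suffice. Compression by a factor up to $\sqrt{L/\ell}$ then preserves the round complexity of uncompressed Nesterov acceleration. We prove matching lower bounds for zero-respecting algorithms.

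## 1 Introduction

Many learning tasks minimize an expected loss whose data are spread over $n$ worker nodes. The problem takes the form

$$\min_{x\in\mathbb R^d}\ f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f_i .\tag{1}$$

Worker $i$ can sample gradients of an $L$-smooth, $\mu$-strongly convex loss $f_i$. A master node can evaluate the proximal operator of the closed convex regularizer $R$. In each round, the workers send messages to the master and the master broadcasts a reply. When $d$ is large, both directions need compression.

DORE (Liu et al., 2019) compresses a gradient residual at the workers and a model residual at the master. Let $\omega$ and $\omega_m$ be the relative variances of the two compressors, denoted $C_q$ and $C_q^m$ in that paper, and let $\kappa=L/\mu$. Its main theorem bounds the error by a multiple of $\rho^k$ plus a noise term, with *convergent factor*

$$(1-\rho)^{-1}=O\big(\omega+(1+\omega_m)(1+\omega/n)\kappa\big).\tag{2}$$

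Later methods reduce this to order $(1+\omega)\sqrt\kappa$ when $\omega=\omega_m$. Since sparsification shortens a message by the factor $1+\omega$, the extra rounds still cancel the saving.

These bounds treat the compression error as if it always pointed in the direction of largest curvature. Independent rounding errors, however, only see the diagonal of the Hessian. The difficulty is to use this fact in an accelerated method, where the errors also enter the momentum. Our contributions are as follows.

- Under the assumptions of DORE, we replace (2) by
$$O\Big(\omega+\big(1+\tfrac{\omega}{\sqrt n}\big)\sqrt\kappa+\omega_m\sqrt{\ell/\mu}\Big).\tag{3}$$
The value $\ell=L$ is always allowed. For every compressor listed by Liu et al., $\ell$ can be the largest coordinate-wise smoothness constant of $f$ (Theorem 1).
- For separable $R$ and a shared sparsifier, both directions are charged at the coordinate-wise constants $L_j$, for any $n$. One run attains both the $\sqrt\kappa$ rounds of Nesterov's method and the $\sum_j\sqrt{L_j/\mu}$ transmitted numbers of accelerated coordinate descent (Theorem 2).
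- With $\ell=\max_jL_j$, every term of (3) is necessary for zero-respecting algorithms. We also determine the optimal factor when both directions use uniform sparsification (Theorem 3).

## 2 Background

The rates below are convergent factors up to absolute constants, with a common smoothness constant $L$.

**Gradient compression.** DIANA (Mishchenko et al., 2019) introduced the compression of gradient residuals, and Li et al. (2020) accelerated it. With exact broadcasts, He et al. (2023) showed that $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ is optimal for linear-span methods.

**Model compression.** MCM (Philippenko and Dieuleveut, 2021) keeps an exact model at the master and gives the workers an unbiased perturbation of it. EF21-P with DIANA (Gruntkowska et al., 2023) turns the product in (2) into a sum. The accelerated state of the art consists of 2Direction (Tyurin and Richtárik, 2023) and BiCoLoR (Condat et al., 2026). Both treat smooth objectives with exact gradients, and both give order $(1+\omega)\sqrt\kappa$ or more when $\omega=\omega_m$.

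**Finer measures of curvature.** Accelerated coordinate descent has factor $\sum_j\sqrt{L_j/\mu}$ with one coordinate per round (Allen-Zhu et al., 2016). With a uniform fraction $p$ of the coordinates per round, Hanzely and Richtárik (2019) obtain $\sqrt{\kappa/p}+p^{-1}\sqrt{\max_jL_j/\mu}$. This is of order $\sqrt\kappa$ only for constant $p$. Omiya et al. (2026) study acceleration in random subspaces and describe its implementation with a shared sketch. Safaryan et al. (2021) build smoothness matrices into the compressors, but their bidirectional method is not accelerated.

CORE (Yue et al., 2023) uses shared Gaussian sketches. If $\nabla^2f\preceq A$, it needs $\kappa$ rounds and $\operatorname{tr}(A)/\mu$ numbers. For quadratics, its accelerated version needs $\sqrt\kappa$ rounds and $\operatorname{tr}(A^{1/2})/\sqrt\mu$ numbers, up to logarithms.

**Contributions of ADORE.** The closest results are 2Direction, BiCoLoR, minibatch coordinate descent and CORE. When $\omega=\omega_m$, we gain a factor up to $\min\{1+\omega,\sqrt{L/\ell}\}$ over the first two. Relative to the third, we replace $\sqrt{\kappa/p}$ by $\sqrt\kappa$, using all coordinates of the local gradients. We do not improve CORE on unregularized quadratics. Our guarantee of $\sqrt\kappa$ rounds holds for general losses and nonsmooth regularizers, and our analysis also covers gradient noise. Table 1 collects the rates.

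## 3 Anchored Double Residual Compression

We use the same class of compressors as DORE.

**Assumption 1.** The workers' compressor $Q$ satisfies $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2$ for all $v$. The master's compressor $Q^m$ satisfies the same with $\omega_m$. Unless stated otherwise, each call uses fresh independent randomness.

Call a compressor *coordinate-independent* if, for each fixed input, the coordinates of its output are independent. Three examples will be relevant.

- *Sparsification* replaces each $v_j$ independently by $v_j/p$ with probability $p$, and by $0$ otherwise. It is coordinate-independent, with constant $1/p-1$.
- *Stochastic quantization* and *blockwise norm quantization* round each entry with its own coin. They are coordinate-independent, even when the levels depend on the whole input.
- *Erasure* returns $v/p$ with probability $p$, and $0$ otherwise. Its constant is also $1/p-1$, but it is not coordinate-independent.

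### 3.1 The Proposed ADORE

Translate the common starting point to $0$, and let the master know some $s^0\in\partial R(0)$. Put $\psi=R+\frac\mu2\|\cdot\|^2$. Its proximal operator costs one call to that of $R$:

$$\operatorname{prox}_{\gamma\psi}(u)=\operatorname{prox}_{\gamma R/(1+\gamma\mu)}\big(u/(1+\gamma\mu)\big).$$

> **Algorithm 1: ADORE**
>
> **Input:** $\alpha,\beta,\gamma,\theta,\rho$. Set $x^0=\hat x^0=y^0=\bar y^0=h^0=h_i^0=0$ and $u^0=\gamma s^0$. For $k=0,1,\dots,K-1$:
>
> *Each worker $i$:*
>
> 1. Sample a gradient $\tilde g_i^k$ of $f_i$ at $y^k$, and set $g_i^k=\tilde g_i^k-\mu y^k$.
> 2. Send $\hat\Delta_i^k=Q(g_i^k-h_i^k)$, and set $h_i^{k+1}=h_i^k+\alpha\hat\Delta_i^k$.
>
> *The master:*
>
> 3. Set $\hat\Delta^k=\frac1n\sum_i\hat\Delta_i^k$, $\ \hat g^k=h^k+\hat\Delta^k$, $\ h^{k+1}=h^k+\alpha\hat\Delta^k$.
> 4. Set $u^{k+1}=(1-\beta)u^k+\beta(\hat x^k-\gamma\hat g^k)$ and $x^{k+1}=\operatorname{prox}_{\gamma\psi}(u^{k+1})$.
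> 5. Set $q^k=x^{k+1}-\hat x^k+\rho(x^{k+1}-x^k)$, and broadcast $\hat q^k=Q^m(q^k)$.
>
> *Every node:*
>
> 6. Set $\hat x^{k+1}=\hat x^k+\beta\hat q^k$.
> 7. Set $\bar y^{k+1}=(1-\alpha)\bar y^k+\alpha y^k$ and $y^{k+1}=(1-\alpha-\theta)y^k+\alpha\bar y^{k+1}+\theta(\hat x^k+\hat q^k)$.
>
> **Output:** $\hat x^K$.

Lines 2, 3 and 6 come from DIANA and DORE. The other steps have the following roles.

- **[line 4]** The master's iterate is anchored to the shared model $\hat x^k$. This makes the potential function drop by order $\mu\beta\|q^k\|^2$. The anchor is modeled on those used for variational inequalities by Alacaoglu and Malitsky (2022) and Beznosikov et al. (2022). Averaging before the proximal step follows dual averaging (Xiao, 2010).
- **[line 5]** Extrapolation replaces the error compensation of DORE. Together with line 7, it gives the primal-dual form of acceleration of Lan and Zhou (2018).
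- **[line 7]** As in MCM, the query point receives an unbiased perturbation. Its cost is at most $\theta^2\ell\omega_m\|q^k\|^2$, which the drop from line 4 pays for without involving $L$. The pull toward $\bar y^{k+1}$ is a deterministic version of Katyusha momentum (Allen-Zhu, 2017).

### 3.2 Discussion

**Cost of a round.** Each worker samples one gradient, sends one compressed vector and receives one. No uncompressed vector is ever sent.

**Separable case.** The vector $u^k$ is an affine function of the gradients and of the shared models, so each worker can store its own share of it. If $R$ is separable, the master needs only the coordinates of $u^k$ and $u^{k+1}$ that it is about to broadcast. Sparse messages from the workers then reproduce Algorithm 1 with $\omega=0$ exactly. This is Algorithm 2 in Appendix A.1. Keeping momentum locally and synchronizing only part of it is also the idea of DeMo (Peng et al., 2024).

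## 4 Convergence Analysis

The remaining assumptions are those of the strongly convex theorem for DORE.

**Assumption 2.** Given the past, the samples $\tilde g_i^k$ are independent, with mean $\nabla f_i(y^k)$ and variance at most $\sigma_i^2$. Write $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f_i$ is $L$-Lipschitz.

Let $L_j\in[\mu,L]$ be a Lipschitz constant of $\partial_jf$ in the variable $x_j$ alone. These constants concern only the average $f$. For example, $f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{2d}(\sum_jx_j)^2$ has smoothness $L$ but $L_j=\mu+(L-\mu)/d$.

We call $\ell\ge\mu$ a *noise curvature* if, for all $y,v\in\mathbb R^d$ and $t>0$, the error $\xi=Q^m(v)-v$ satisfies

$$\mathbb E\langle\nabla f(y+t\xi),\xi\rangle\le t\,\ell\,\omega_m\|v\|^2.\tag{4}$$

Part (a) below shows that this is not an additional assumption.

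**Proposition 1.** *Under Assumptions 1 and 3, each of the following is a noise curvature.*

*(a) $\ell=L$, for every $Q^m$.*

*(b) $\ell=\max_jL_j$, if $Q^m$ is coordinate-independent.*

*(c) $\ell=5\tau/(d-1)$, if $d\ge2$, $\operatorname{tr}\nabla^2f\le\tau$ almost everywhere, and $Q^m(v)=U^\top Q_0(Uv)$. Here $Q_0$ is sparsification with $p=1/(1+\omega_m)$, and $U$ is a fresh uniformly random orthogonal matrix known to all nodes.*

Rotating before compressing, as in (c), was used by Suresh et al. (2017). Given $\theta>0$, we set

$$\alpha=\frac1{4(1+\omega)},\qquad\beta=\frac1{6(1+\omega_m)},\qquad\gamma=\frac{\theta}{\beta\mu},\qquad\rho=1-\frac\theta4.\tag{5}$$

Let $x^*$ solve (1), and define the initial error

$$\mathcal E=3\kappa\|x^*\|^2+\frac2\mu\big(R(x^*)-R(0)-\langle s^0,x^*\rangle\big)+\frac4{\mu^2n^2}\sum_{i=1}^n\|\nabla f_i(0)\|^2 .$$

### 4.1 The general case

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\ell$ be a noise curvature. Run Algorithm 1 with (5) and $0<\theta\le1/T$, where*

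$$T=\max\Big\{4(1+\omega),\ \ 4\sqrt\kappa,\ \ 8\sqrt{\omega(1+\omega)\kappa/n},\ \ 6(1+\omega_m)\sqrt{\ell/\mu}\Big\}.$$

*Then, for every $k\ge0$,*

$$\mathbb E\|\hat x^k-x^*\|^2\le\Big(1-\frac\theta4\Big)^k\mathcal E+\frac{32(1+\omega)\theta\sigma^2}{n\mu^2}.\tag{6}$$

**Corollary 1.** *For $0<\epsilon\le\mathcal E$ and a suitable $\theta$, we have $\mathbb E\|\hat x^K-x^*\|^2\le\epsilon$ with*

$$K=O\Big(\Big[\omega+\Big(1+\frac\omega{\sqrt n}\Big)\sqrt\kappa+\omega_m\sqrt{\frac\ell\mu}+\frac{(1+\omega)\sigma^2}{n\mu^2\epsilon}\Big]\log\frac{2\mathcal E}\epsilon\Big).$$

**Remark 1.** Model compression with $\omega_m\le\sqrt{L/\ell}$ changes this bound only by a constant factor. If also $\omega\le\sqrt{\min\{n,\kappa\}}$, the convergent factor for $\theta=1/T$ is $O(\sqrt\kappa)$. This holds for an arbitrary $R$, and part (b) of Proposition 1 needs no shared randomness.

**Remark 2.** Even with $\ell=L$, (3) is at most a constant times the factors of DORE and BiCoLoR. The same holds for 2Direction when $\omega_m\le\omega$. For $\omega_m>\omega$ its round count is not directly comparable, because about one in $1+\omega$ of its rounds includes an uncompressed broadcast.

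### 4.2 The separable case

Suppose $R(x)=\sum_jR_j(x_j)$. This includes $R=0$, the $\ell_1$ penalty and box constraints. In each round of Algorithm 2, all nodes use one mask that contains coordinate $j$ independently with probability $p_j\in(0,1]$. On average, a worker sends $2\sum_jp_j$ real numbers per round and receives $\sum_jp_j$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $R$ be separable. Run Algorithm 2 with $0<\theta\le1/T'$, where*

$$T'=\max\Big\{4\sqrt\kappa,\ \ \max_j\frac6{p_j}\sqrt{L_j/\mu}\Big\}.$$

*Then, for every $k\ge0$,*

$$\mathbb E\|\hat x^k-x^*\|^2\le\Big(1-\frac\theta4\Big)^k\mathcal E+\frac{32\,\theta\sigma^2}{n\mu^2}.$$

**Corollary 2.** *Let $\sigma=0$, $0<\epsilon\le\mathcal E$ and $\Lambda=\log(2\mathcal E/\epsilon)$. Mean squared error $\epsilon$ can be reached in $O(\sqrt\kappa\,\Lambda)$ rounds, during which the expected number of reals that each worker sends and receives is*

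*(a) $O\big(\Lambda\sum_j\sqrt{L_j/\mu}\big)$, if $R$ is separable;*

*(b) $O\big(\Lambda\sqrt{d\tau/\mu}\big)$, if $R=0$, $d\ge2$ and $\operatorname{tr}\nabla^2f\le\tau$ almost everywhere.*

**Remark 3.** The noise term in Theorem 2 contains no compression constant. Corollary 2(b) needs only a pointwise bound on the trace, with no fixed matrix of small trace dominating all the Hessians.

### 4.3 Lower bounds

Take $R=0$ and $\sigma=0$. We consider *zero-respecting* algorithms, in the sense of Carmon et al. (2020). Every vector that a node queries, sends or outputs must be supported on coordinates that were nonzero in a gradient it computed or a message it received. Algorithms 1 and 2 have this property when they use sparsification or erasure.

In one round, each worker may compute any finite number of gradients of its own function, and then sends a message. The master then broadcasts a message. A message is a list of vectors, of which only the coordinates in a random mask are delivered. The masks of a round are independent of the past and of the algorithm's own randomness, but they may depend on each other.

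Each coordinate lies in a given worker's mask with probability at most $p=1/(1+\omega)$. It lies in the master's mask with probability at most $p_m=1/(1+\omega_m)$. Define

$$T_*(\chi)=\max\Big\{\sqrt\kappa,\ \ (1+\omega_m)\sqrt{\ell/\mu},\ \ (1+\omega)\max\{1,\sqrt\chi\}\Big\}.$$

**Theorem 3.** *Let $n\ge2$, $0<2\mu\le\ell\le L$ and $K\ge1$. Consider either of two settings:*

*(i) arbitrary masks as above, with $\chi=\min\{\kappa/n,\ \ell/\mu\}$;*

*(ii) masks as above such that each worker's mask is empty or full, with $\chi=\kappa/n$.*

*There are a dimension $d$ and quadratics $f_i$, satisfying Assumption 3 with $\max_jL_j\le\ell$ and $x^*\ne0$, such that the master's output after $K$ rounds of any zero-respecting algorithm obeys*

$$\mathbb E\|x^{\rm out}-x^*\|^2\ge\frac1{128}\Big(1-\frac7{T_*(\chi)}\Big)_+^K\|x^*\|^2 .$$

*On these instances, $\mathcal E/\|x^*\|^2$ is bounded independently of $K$.*

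**Remark 4.** Setting (ii) includes erasure at the workers with sparsification at the master. Since $T\le8T_*(\kappa/n)$, the factor in Theorem 1 is optimal up to a constant.

Setting (i) is also tight when the workers may choose between independent and shared sparsification. If $\kappa/n\le\ell/\mu$, Algorithm 1 attains it. Otherwise, Algorithm 2 with $p_j=\min\{p,p_m\}$ has $T'\le6T_*(\ell/\mu)$.

| Algorithm | Nonsmooth $R$ | Order of the convergent factor |
|---|---|---|
| DORE | convex | $\omega+(1+\omega_m)(1+\omega/n)\kappa$ |
| EF21-P + DIANA | no | $\omega+\nu\kappa$ |
| 2Direction (some exact broadcasts) | no | $\omega+\omega_m+\sqrt{(1+\omega)\nu\kappa}$ |
| BiCoLoR | no | $(1+\omega+\omega_m)\nu+\sqrt{(1+\omega+\omega_m)\nu\kappa}$ |
| Minibatch coordinate descent (shared mask) | no | $\sqrt{(1+\omega)\kappa}+\omega\sqrt{\ell/\mu}$ |
| **Theorem 1** | convex | $\omega+(1+\omega/\sqrt n)\sqrt\kappa+\omega_m\sqrt{\ell/\mu}$ |
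| **Theorem 2** (shared mask) | separable | $\sqrt\kappa+\omega\sqrt{\ell/\mu}$ |

*Table 1: Linear rates with compression in both directions, where $\nu=1+\omega_m+\omega/n$. The shared-mask rows use $p_j=1/(1+\omega)$ and $\ell=\max_jL_j$.*

## 5 Communication Efficiency on Linear Models

We illustrate the bounds by a calculation and report no experiments. Let

$$f_i(x)=\mathbb E_{(a,b)\sim\mathcal D_i}\,\phi(\langle a,x\rangle,b)+\tfrac\mu2\|x\|^2 ,$$

where $\|a\|\le1$ and $\phi$ is convex and $1$-smooth in its first argument. Let $R$ be separable and $\sigma=0$. Logistic regression with an elastic-net penalty is an example. The distributions $\mathcal D_i$ may differ arbitrarily.

We can take $L=1+\mu$ and $L_j=\mu+m_j$, where $m_j=\frac1n\sum_i\mathbb E_{\mathcal D_i}a_j^2$. Since $\sum_jm_j\le1$,

$$\sum_j\sqrt{L_j/\mu}\le d+\sum_j\sqrt{m_j/\mu}\le d+\sqrt{d\kappa}.$$

By Corollary 2, $O(\sqrt\kappa\,\Lambda)$ rounds and $O((d+\sqrt{d\kappa})\Lambda)$ reals per worker suffice. For this class, Nesterov's method, 2Direction and BiCoLoR guarantee $O(d\sqrt\kappa\,\Lambda)$ reals. The saving is of order $\sqrt{\min\{d,\kappa\}}$. For $d\ge\kappa$, the whole run costs as much as sending $O(\Lambda)$ uncompressed vectors.

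## 6 Conclusion

Anchoring the master's iterate to the shared model lets an accelerated method pay for model compression at the curvature that the noise sees. The resulting rate strengthens the strongly convex theorem for DORE and is optimal among zero-respecting algorithms in high dimension. The gain from curvature requires $\ell\ll L$, and Theorem 3 shows that this is unavoidable in that class. We count real numbers rather than bits, and we do not treat the nonconvex case.

## A Supplementary materials

### A.1 ADORE in the separable case

Write $\psi_j(t)=R_j(t)+\mu t^2/2$.

> **Algorithm 2: ADORE with a shared mask**
>
> **Input:** $\theta,p_1,\dots,p_d$. Set $\alpha=\frac14$, $\rho=1-\frac\theta4$, $\beta_j=\frac{p_j}6$, $\gamma_j=\frac{\theta}{\beta_j\mu}$, and $\hat x^0=y^0=\bar y^0=w_i^0=0$. For $k=0,1,\dots,K-1$:
>
> 1. Worker $i$ forms $g_i^k$ as in Algorithm 1. For every $j$, it sets $w_{i,j}^{k+1}=(1-\beta_j)w_{i,j}^k+\beta_j(\hat x_j^k-\gamma_jg_{i,j}^k)$.
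> 2. From shared randomness, the nodes draw a fresh mask $S^k$ that contains each $j$ independently with probability $p_j$. Worker $i$ sends $(w_{i,j}^k,w_{i,j}^{k+1})$ for $j\in S^k$.
> 3. For $j\in S^k$ and $t\in\{k,k+1\}$, the master computes $u_j^t=(1-\beta_j)^t\gamma_js_j^0+\frac1n\sum_iw_{i,j}^t$ and $x_j^t=\operatorname{prox}_{\gamma_j\psi_j}(u_j^t)$.
> 4. For $j\in S^k$, the master sets $q_j^k=x_j^{k+1}-\hat x_j^k+\rho(x_j^{k+1}-x_j^k)$ and broadcasts $\hat q_j^k=q_j^k/p_j$. The other entries of $\hat q^k$ are zero.
> 5. Every node sets $\hat x_j^{k+1}=\hat x_j^k+\beta_j\hat q_j^k$ for all $j$, and performs line 7 of Algorithm 1.
>
> **Output:** $\hat x^K$.

### A.2 Proof of Proposition 1

Put $\Gamma=\nabla f(y+t\xi)-\nabla f(y)$. Since $\mathbb E\xi=0$, the left side of (4) equals $\mathbb E\langle\Gamma,\xi\rangle$.

(a) We have $\langle\Gamma,\xi\rangle\le tL\|\xi\|^2$, and Assumption 1 applies.

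(b) Let $\xi^{(j)}$ be $\xi$ with entry $j$ set to zero. It is independent of the centered variable $\xi_j$. Hence

$$\mathbb E\langle\nabla f(y+t\xi),\xi\rangle=\sum_j\mathbb E\big[\big(\partial_jf(y+t\xi)-\partial_jf(y+t\xi^{(j)})\big)\xi_j\big]\le t\sum_jL_j\,\mathbb E\xi_j^2 ,\tag{7}$$

which implies (4).

(c) Mollifying $f$ preserves convexity and the trace bound, and the mollified gradients converge uniformly. We may therefore assume that $f$ is $C^2$. Then $0\preceq\nabla^2f\preceq\tau I$, so co-coercivity gives $\|\Gamma\|^2\le t\tau\langle\Gamma,\xi\rangle$.

The case $v=0$ is trivial. Otherwise, let $e=v/\|v\|$ and write $\xi=ae+\zeta$ with $\zeta\perp e$. If $O$ is orthogonal and fixes $v$, replacing $U$ by $UO$ turns $\xi$ into $O^\top\xi$. So, given $a$ and $\|\zeta\|=r$, the vector $\zeta$ is uniform on the sphere of radius $r$ in $e^\perp$.

As a vector field of $\zeta\in e^\perp$, the projection of $\Gamma$ onto $e^\perp$ has divergence at most $t\tau$. The ball of radius $r$ in $e^\perp$ has volume-to-surface ratio $r/(d-1)$. The divergence theorem therefore gives

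$$\mathbb E\langle\Gamma,\zeta\rangle\le\frac{t\tau}{d-1}\mathbb E\|\zeta\|^2\le\frac{t\tau\omega_m}{d-1}\|v\|^2 .$$

For the component along $e$,

$$a\langle\Gamma,e\rangle\le\frac{t\tau}2a^2+\frac{\|\Gamma\|^2}{2t\tau}\le\frac{t\tau}2a^2+\frac12\langle\Gamma,\xi\rangle .$$

Since $Ue$ is uniform on the unit sphere,

$$\mathbb Ea^2=\omega_m\|v\|^2\,\mathbb E\sum_j(Ue)_j^4=\frac{3\omega_m}{d+2}\|v\|^2 .$$

Adding the two components and rearranging yields $\mathbb E\langle\Gamma,\xi\rangle\le\big(\frac2{d-1}+\frac3{d+2}\big)t\tau\omega_m\|v\|^2$. ∎

### A.3 Proof of Theorem 1

We fix notation and then prove three lemmas. By (5), $\ell\ge\mu$ and $\theta\le1/T$,

$$\theta\le\min\{\alpha,\beta\},\qquad\theta^2L\le\frac\mu{16},\qquad\frac{8\theta^2\omega}{\mu n}\le\frac\alpha{2L},\qquad\theta^2\ell\omega_m\le\frac{\mu\beta}6.\tag{8}$$

In particular, $\gamma\mu\le1$. All iterates are square integrable, because gradients and proximal maps are Lipschitz.

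Let $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$ and $\varphi=\frac1n\sum_i\varphi_i$. These functions are convex and $(L-\mu)$-smooth. Optimality of $x^*$ means that $s^*:=-\nabla\varphi(x^*)\in\partial\psi(x^*)$. Put

$$\delta^k=x^k-x^{k-1},\qquad\xi^k=\hat q^k-q^k,$$

with the conventions $x^{-1}=y^{-1}=q^{-1}=\xi^{-1}=0$.

The first lemma concerns the master. For every $k\ge0$, we have $s^k:=(u^k-x^k)/\gamma\in\partial\psi(x^k)$. Define

$$B_k=\psi(x^*)-\psi(x^k)-\langle s^k,x^*-x^k\rangle\ge0,\qquad P_k=\tfrac12\|x^k-x^*\|^2+\gamma B_k,$$

$$X_k=\big(1-\beta+\tfrac\theta2\big)P_k-\tfrac{\beta\rho}2\|x^k-x^*\|^2+\tfrac12\|\hat x^k-x^*\|^2 .$$

Since $\theta\le\beta\le1/6$,

$$\tfrac12\|\hat x^k-x^*\|^2\le X_k\le P_k+\tfrac12\|\hat x^k-x^*\|^2.\tag{9}$$

**Lemma 1.** *For every $k\ge0$,*

$$\mathbb E\Big[\mu X_{k+1}+\frac\mu4\|\delta^{k+1}\|^2+\frac{\mu\beta}3\|q^k\|^2\Big]\le\mathbb E\big[\rho\mu X_k-\theta\langle\hat g^k+s^*,x^{k+1}-x^*\rangle\big].$$

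*Proof.* Abbreviate $z=x^{k+1}-x^*$, $r=x^{k+1}-\hat x^k$, $\delta=\delta^{k+1}$ and $q=q^k=r+\rho\delta$. Line 4 can be rewritten as

$$(1-\beta)(u^{k+1}-u^k)=-\beta r-\beta\gamma(\hat g^k+s^{k+1}).\tag{10}$$

Expanding the definition of $P_k$ gives

$$\langle u^{k+1}-u^k,z\rangle=P_{k+1}-P_k+\tfrac12\|\delta\|^2+\gamma\big[\psi(x^{k+1})-\psi(x^k)-\langle s^k,\delta\rangle\big],$$

and the bracket is nonnegative. Strong convexity of $\psi$ and $\gamma\mu\le1$ give

$$\langle s^{k+1}-s^*,z\rangle\ge B_{k+1}+\tfrac\mu2\|z\|^2\ge\mu P_{k+1}.$$

This also shows that $P_{k+1}$ is integrable. Take the inner product of (10) with $z$ and use $\beta\gamma\mu=\theta$:

$$(1-\beta)\big(P_{k+1}-P_k+\tfrac12\|\delta\|^2\big)\le-\beta\langle r,z\rangle-\theta P_{k+1}-\tfrac\theta\mu\langle\hat g^k+s^*,z\rangle.\tag{11}$$

Next, $\hat x^k-x^*=z-r$ and $\beta(1+\omega_m)=1/6$. Line 6 and Assumption 1 therefore give

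$$\tfrac12\mathbb E\|\hat x^{k+1}-x^*\|^2\le\mathbb E\Big[\tfrac12\|\hat x^k-x^*\|^2+\beta\langle z-r,q\rangle+\tfrac\beta{12}\|q\|^2\Big].\tag{12}$$

The inner products involving $r$ combine as

$$\begin{aligned}\langle z-r,q\rangle-\langle r,z\rangle&=\rho\langle z,\delta\rangle-\langle r,q\rangle\\&=\tfrac\rho2\big(\|z\|^2-\|x^k-x^*\|^2\big)+\tfrac{\rho+\rho^2}2\|\delta\|^2-\tfrac12\|r\|^2-\tfrac12\|q\|^2 .\end{aligned}$$

Add (11) and (12). Since $\frac{1-\beta}2-\beta\ge\frac14$ and $\frac12-\frac1{12}\ge\frac13$,

$$\mathbb E\Big[X_{k+1}+\tfrac14\|\delta\|^2+\tfrac\beta3\|q\|^2\Big]\le\mathbb E\Big[X_k-\tfrac\theta2(P_k+P_{k+1})-\tfrac\beta2\|r\|^2-\tfrac\theta\mu\langle\hat g^k+s^*,z\rangle\Big].$$

By (9), $X_k\le P_k+\|z\|^2+\|r\|^2\le P_k+2P_{k+1}+\|r\|^2$. Hence $\frac\theta2(P_k+P_{k+1})+\frac\beta2\|r\|^2\ge\frac\theta4X_k$. Multiplying by $\mu$ finishes the proof. ∎

The second lemma concerns the query points. Let

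$$D(y)=\varphi(y)-\varphi(x^*)+\langle s^*,y-x^*\rangle\ge0,\qquad D_k=D(y^k),\qquad G^k=\nabla D(y^k).$$

Apply the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) to each $\varphi_i$ and average. For all $x,y$,

$$\begin{aligned}D(x)-D(y)-\langle\nabla D(y),x-y\rangle&\ge\frac1{2Ln}\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2\\&\ge\frac1{2L}\|\nabla D(x)-\nabla D(y)\|^2.\end{aligned}\tag{13}$$

Starting from $\bar D_0=D(0)$ and $\bar g_i^0=\nabla\varphi_i(0)$, define the running averages

$$\bar D_{k+1}=(1-\alpha)\bar D_k+\alpha D_k,\qquad\bar g_i^{k+1}=(1-\alpha)\bar g_i^k+\alpha\nabla\varphi_i(y^k).$$

With $c_1=1-\alpha-\frac\theta2\ge\frac12$ and $c_2=1+\frac\theta{2\alpha}\le\frac32$, put

$$Y_k=c_1D_{k-1}+c_2\bar D_k,\qquad H_k=\frac1n\sum_i\|\nabla\varphi_i(y^k)-\bar g_i^k\|^2 .$$

**Lemma 2.** *For every $k\ge0$,*

$$\mathbb EY_{k+1}\le\mathbb E\Big[\rho Y_k+\theta\langle G^k,x^k+\rho\delta^k-x^*\rangle+\frac{\mu\beta}6\|q^{k-1}\|^2-\frac{\|G^k-G^{k-1}\|^2}{4L}-\frac\alpha{2L}H_k\Big].$$

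*Proof.* Lines 5 and 7 give

$$y^k=(1-\alpha-\theta)y^{k-1}+\alpha\bar y^k+\theta(x^k+\rho\delta^k+\xi^{k-1}).\tag{14}$$

For $k=0$ this holds because every term is zero.

The quantities $\bar y^k$, $\bar D_k$ and $\bar g_i^k$ are convex combinations of $y^t$, $D_t$ and $\nabla\varphi_i(y^t)$, respectively, with the same weights $\pi_t$. Apply (13) at $y=y^k$ to $x=y^{k-1}$ with weight $1-\alpha-\theta\ge\frac12$, to each $x=y^t$ with weight $\alpha\pi_t$, and to $x=x^*$ with weight $\theta$. Summing, and using (14) and Jensen's inequality, gives

$$\begin{aligned}D_k\le{}&(1-\alpha-\theta)D_{k-1}+\alpha\bar D_k+\theta\langle G^k,x^k+\rho\delta^k+\xi^{k-1}-x^*\rangle\\&-\frac{\|G^k-G^{k-1}\|^2}{4L}-\frac\alpha{2L}H_k .\end{aligned}\tag{15}$$

For $k\ge1$, condition on everything before $q^{k-1}$ is compressed. Then $q^{k-1}$ and $y^k-\theta\xi^{k-1}$ are fixed, and $\xi^{k-1}$ is centered. Since $G^k=\nabla f(y^k)-\mu y^k+s^*$, inequalities (4) and (8) give

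$$\theta\,\mathbb E\langle G^k,\xi^{k-1}\rangle\le\theta\,\mathbb E\langle\nabla f(y^k),\xi^{k-1}\rangle\le\theta^2\ell\omega_m\mathbb E\|q^{k-1}\|^2\le\frac{\mu\beta}6\mathbb E\|q^{k-1}\|^2.\tag{16}$$

For $k=0$, every term in (16) is zero.

Finally, $c_1+\alpha c_2=1$, so $Y_{k+1}=D_k+(1-\alpha)c_2\bar D_k$. Insert (15) and (16). The coefficient of $D_{k-1}$ is $c_1-\frac\theta2\le\rho c_1$, and that of $\bar D_k$ is $c_2-\frac\theta2\le\rho c_2$. ∎

The third lemma concerns the workers' compression. Put

$$\varepsilon_i^k=h_i^k+\hat\Delta_i^k-\nabla\varphi_i(y^k),\qquad\varepsilon^k=\frac1n\sum_i\varepsilon_i^k,$$

$$M_k=\frac1n\sum_i\|h_i^k-\bar g_i^k\|^2,\qquad b=\frac{2\theta^2}{\mu n\alpha^2}.$$

Since $h^k=\frac1n\sum_ih_i^k$, we have $\hat g^k+s^*=G^k+\varepsilon^k$.

**Lemma 3.** *For every $k\ge0$,*

$$\mathbb E\Big[bM_{k+1}+\frac{2\theta^2}\mu\|\varepsilon^k\|^2\Big]\le\mathbb E\Big[\rho bM_k+\frac\alpha{2L}H_k\Big]+\frac{4(1+\omega)\theta^2\sigma^2}{\mu n}.$$

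*Proof.* Given the history before round $k$, the vectors $\varepsilon_i^k$ are independent and centered. By Assumptions 1 and 2, their second moments are at most $(1+\omega)\sigma_i^2+\omega\|\nabla\varphi_i(y^k)-h_i^k\|^2$. Thus $\Sigma_k=\frac1n\sum_i\mathbb E\|\varepsilon_i^k\|^2$ satisfies

$$\mathbb E\|\varepsilon^k\|^2=\Sigma_k/n,\qquad\Sigma_k\le(1+\omega)\sigma^2+2\omega\,\mathbb E[H_k+M_k].$$

Line 2 gives $h_i^{k+1}-\bar g_i^{k+1}=(1-\alpha)(h_i^k-\bar g_i^k)+\alpha\varepsilon_i^k$. Hence $\mathbb EM_{k+1}=(1-\alpha)^2\mathbb EM_k+\alpha^2\Sigma_k$.

The left side of the lemma therefore equals $b(1-\alpha)^2\mathbb EM_k+2b\alpha^2\Sigma_k$, which is at most

$$b\big[(1-\alpha)^2+4\alpha^2\omega\big]\mathbb EM_k+\frac{8\theta^2\omega}{\mu n}\mathbb EH_k+\frac{4(1+\omega)\theta^2\sigma^2}{\mu n}.$$

The bracket is at most $1-2\alpha+4\alpha^2(1+\omega)=1-\alpha\le\rho$. The coefficient of $\mathbb EH_k$ is bounded by (8). ∎

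*Proof of Theorem 1.* Define

$$Z_k=\theta\langle G^{k-1},\delta^k\rangle+\frac\mu8\|\delta^k\|^2,\qquad V_k=\mathbb E\Big[\mu X_k+Y_k+Z_k+bM_k+\frac{\mu\beta}3\|q^{k-1}\|^2\Big].$$

Add the three lemmas. The terms in $H_k$ cancel. Because $\mathbb E\langle\varepsilon^k,x^k-x^*\rangle=0$, the inner products on the right have the same expectation as

$$-\theta\langle G^k,\delta^{k+1}\rangle+\rho\theta\langle G^{k-1},\delta^k\rangle+\rho\theta\langle G^k-G^{k-1},\delta^k\rangle-\theta\langle\varepsilon^k,\delta^{k+1}\rangle .$$

Young's inequality and (8) bound the last two terms:

$$\rho\theta\langle G^k-G^{k-1},\delta^k\rangle\le\frac{\|G^k-G^{k-1}\|^2}{4L}+\frac{\rho\mu}8\|\delta^k\|^2,$$

$$-\theta\langle\varepsilon^k,\delta^{k+1}\rangle\le\frac{2\theta^2}\mu\|\varepsilon^k\|^2+\frac\mu8\|\delta^{k+1}\|^2 .$$

Using also $\frac16\le\frac\rho3$, we obtain

$$V_{k+1}\le\rho V_k+\frac{4(1+\omega)\theta^2\sigma^2}{\mu n}.\tag{17}$$

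We next bound $V_k$ from below. By (13), $\|G^{k-1}\|^2\le2LD_{k-1}$. Hence $Z_k\ge-\frac{2\theta^2}\mu\|G^{k-1}\|^2\ge-\frac14D_{k-1}$, and so $Y_k+Z_k\ge0$. With (9), this gives $V_k\ge\frac\mu2\mathbb E\|\hat x^k-x^*\|^2$.

At $k=0$, we have $Z_0=0$ and

$$\mu X_0\le\mu\|x^*\|^2+B_0=\tfrac32\mu\|x^*\|^2+R(x^*)-R(0)-\langle s^0,x^*\rangle,$$

$$Y_0\le\tfrac52D(0)\le\tfrac32(L-\mu)\|x^*\|^2,\qquad bM_0\le\frac2{\mu n^2}\sum_i\|\nabla f_i(0)\|^2 .$$

Thus $V_0\le\mu\mathcal E/2$. Iterating (17) with $1/(1-\rho)=4/\theta$ proves (6). ∎

### A.4 Proof of Theorem 2

For the analysis, define $u_j^k$, $x_j^k$ and $q_j^k$ by the formulas in lines 3 and 4 of Algorithm 2 for *all* $j$. With $\hat g^k=\frac1n\sum_ig_i^k$, averaging line 1 gives

$$u_j^0=\gamma_js_j^0,\qquad u_j^{k+1}=(1-\beta_j)u_j^k+\beta_j(\hat x_j^k-\gamma_j\hat g_j^k).$$

The vectors $x^{k+1}$ and $q^k$ are determined before $S^k$ is drawn. So coordinate $j$ follows lines 4–6 of Algorithm 1 in dimension one, with $\psi_j,\beta_j,\gamma_j$ and $\omega_m=1/p_j-1$.

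We have $\theta\le\beta_j$ because $L_j\ge\mu$, and $s_j^*\in\partial\psi_j(x_j^*)$ by separability. The proof of Lemma 1 does not use how $\hat g^k$ is generated, so it applies to each coordinate. Let $X_k$ be the sum of the coordinate potentials. Summing over $j$ gives Lemma 1 with $\beta\|q^k\|^2$ replaced by $\sum_j\beta_j(q_j^k)^2$.

In Lemma 2, only (16) changes. By (7) and $\theta^2L_j\le\mu\beta_j^2$,

$$\theta\,\mathbb E\langle G^k,\xi^{k-1}\rangle\le\theta^2\sum_j\frac{L_j}{p_j}\mathbb E(q_j^{k-1})^2\le\frac\mu6\sum_j\beta_j\,\mathbb E(q_j^{k-1})^2 .$$

Lemma 3 applies with $\omega=0$, where $h_i^k$ is the auxiliary sequence given by line 2 of Algorithm 1 with $Q$ the identity. The conditions $\theta\le\alpha=\frac14$ and $\theta^2L\le\mu/16$ hold because $\theta\le1/(4\sqrt\kappa)$.

Make the same replacement in $V_k$. The bounds on $X_k$ and $X_0$ hold in each coordinate and add up. The proof of Theorem 1 then gives (6) with $\omega=0$. ∎

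### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, take

$$\theta^{-1}=\max\Big\{T,\ \frac{64(1+\omega)\sigma^2}{n\mu^2\epsilon}\Big\},\qquad K=\Big\lceil\frac4\theta\log\frac{2\mathcal E}\epsilon\Big\rceil .$$

Each term in (6) is then at most $\epsilon/2$. By Proposition 1(a) we may assume $\ell\le L$, so $T$ has the order (3).

For Corollary 2(a), take $p_j=\sqrt{L_j/L}$ and $\theta=1/T'$. Then $T'=6\sqrt\kappa$, and $\sqrt\kappa\sum_jp_j=\sum_j\sqrt{L_j/\mu}$.

For Corollary 2(b), we may assume $\tau\le dL$. Consider Algorithm 1 with $\omega=0$ and the compressor of Proposition 1(c), where $p=\sqrt{\tau/(dL)}$. Then $T=6\sqrt{5d\kappa/(d-1)}\le19\sqrt\kappa$, and we take $\theta=1/T$.

It remains to implement this run with short messages. Since $R=0$, the formulas for $u^{k+1}$, $x^{k+1}$ and $q^k$ are linear. Each worker evaluates them with $g_i^k$ in place of $\hat g^k$ and obtains a vector $q_i^k$, with $q^k=\frac1n\sum_iq_i^k$. The nodes draw $U$ and the mask from shared randomness. Worker $i$ sends the selected entries of $Uq_i^k$, and the master broadcasts their averages. This reproduces $\hat q^k$ exactly, using on average $pd=\sqrt{d\tau/L}$ reals per round in each direction. ∎

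### A.6 Proof of Theorem 3

We split Nesterov's chain function among the workers, as in Arjevani and Shamir (2015). We track progress under random masks as in Huang et al. (2022) and He et al. (2023). To control the constants $L_j$, we spread each chain variable over a block of coordinates.

**The function.** Fix $a>0$ and an integer $m\ge1$. Let $N=2K+2$ and $d=Nm$, and divide the coordinates into $N$ blocks of size $m$. Let $v_t$ be $m^{-1/2}$ times the indicator vector of block $t$, and put $z_t=\langle v_t,x\rangle$. Let $\lambda\in(0,1)$ solve $a(1-\lambda)^2=\mu\lambda$. Then

$$1-\lambda^2\le2\min\{1,\sqrt{\mu/a}\}.\tag{18}$$

Define the *links*

$$F_0=(z_1-1)^2,\qquad F_t=(z_{t+1}-z_t)^2\ \ (1\le t<N),\qquad F_N=(1-\lambda)z_N^2,$$

and let $f=\frac\mu2\|x\|^2+\frac a2\sum_{t=0}^NF_t$. At $\sum_t\lambda^tv_t$, the gradient lies in the span of the $v_t$. Its component along $v_t$ is $\lambda^{t-1}(\mu\lambda-a(1-\lambda)^2)=0$. Hence $x^*=\sum_{t=1}^N\lambda^tv_t$. The diagonal entries of the Hessian are at most $\mu+2a/m$.

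**The split.** Every $f_i$ contains $\frac\mu2\|x\|^2$. A link held by $s$ workers enters each of their functions as $\frac{na}{2s}F_t$, so the average is $f$. We use two assignments.

- In the *parity* split, $\lceil n/2\rceil$ workers hold the even links and the others hold the odd links.
- In the *cyclic* split, only worker $1+(t\bmod n)$ holds link $t$.

No worker holds two consecutive links, so the links of one worker involve disjoint blocks. Therefore $f_i$ is $(\mu+6a)$-smooth in the parity split and $(\mu+2na)$-smooth in the cyclic split. Consider four instances, where $\pi$ will bound the probability of progress in a round.

| Instance | Split | $a$ | $m$ | $\pi$ | Setting |
|---|---|---|---|---|---|
| A | parity | $L/12$ | $\lceil L/\ell\rceil$ | $1$ | both |
| B | parity | $\ell/12$ | $1$ | $p_m$ | both |
| C | cyclic | $\frac14\min\{L/n,\ell\}$ | $1$ | $p$ | (i) |
| D | cyclic | $L/(4n)$ | $\lceil L/\ell\rceil$ | $p$ | (ii) |

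Since $2\mu\le\ell\le L$, each instance satisfies Assumption 3 with $\max_jL_j\le\ell$. Also $\|\nabla f_i(0)\|\le L$ and $\|x^*\|\ge\lambda$, so $\mathcal E/\|x^*\|^2$ is bounded independently of $K$.

**Progress.** The *level* of a vector is the index of its last nonzero block, and the zero vector has level $0$. A gradient of $f_i$ at a point of level at most $W$ has level at most $W+1$. Equality requires that worker $i$ hold link $W$, and such a worker does not hold link $W+1$. So a worker that has only received messages of level at most $W$ can only form vectors of level at most $W+1$. It reaches that level only if it holds link $W$.

For A, C and D, let $W_k$ be the largest level delivered to the master in the first $k$ rounds. All broadcasts so far have level at most $W_k$, so $W_{k+1}\le W_k+1$. In C and D, an increase requires the mask of the unique holder of link $W_k$ to meet block $W_k+1$. Given the past, this has probability at most $p$: in C the block is one coordinate, and in D the mask is empty or full. The output has level at most $J=W_K$.

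For B, let $W_k$ be the largest level delivered by a broadcast in the first $k$ rounds. Again $W_{k+1}\le W_k+1$. An increase requires coordinate $W_k+1$ to lie in the master's mask, which has conditional probability at most $p_m$. The output has level at most $J=W_K+1$. Here $a\ge\mu/6$, so $(1-\lambda)^2\le6\lambda$, which forces $\lambda\ge1/8$.

In all four cases, $W_0=0$, $J\le K+1$, and

$$\mathbb E\big[\lambda^{2W_{k+1}}\mid\text{first $k$ rounds}\big]\ge\big(1-\pi(1-\lambda^2)\big)\lambda^{2W_k}.$$

Consequently $\mathbb E\lambda^{2J}\ge\frac1{64}\big(1-\pi(1-\lambda^2)\big)^K$.

**The error.** Since $J\le N/2$,

$$\frac{\|x^{\rm out}-x^*\|^2}{\|x^*\|^2}\ge\frac{\sum_{t=J+1}^N\lambda^{2t}}{\sum_{t=1}^N\lambda^{2t}}=\lambda^{2J}\,\frac{1-\lambda^{2(N-J)}}{1-\lambda^{2N}}\ge\frac{\lambda^{2J}}2 .$$

By (18), the quantity $\pi(1-\lambda^2)$ is at most

$$\frac7{\sqrt\kappa}\ \text{ in A},\qquad\frac7{(1+\omega_m)\sqrt{\ell/\mu}}\ \text{ in B},\qquad\frac4{(1+\omega)\max\{1,\sqrt\chi\}}\ \text{ in C and D}.$$

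Choosing the instance that corresponds to the largest term of $T_*(\chi)$ proves the theorem. ∎
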